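\documentclass[10pt,twoside]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\cA{\mathcal{A}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cN{\mathcal{N}}
\def\cO{\mathcal{O}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\one{\mathbf{1}}
\def\ii{\mathrm{i}}
\def\tr{\mathrm{tr}}
\def\Cov{\mathrm{Cov}}
\def\Db{\overline{D}}

\begin{document}

\title{\bf\large Strictly Unbiased Tests of Multivariate Normality against Regular Alternatives, with Data Missing at Random}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\footnotesize{
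We study tests of $d$-variate normality when the data are missing at random, in arbitrary patterns and by an unknown mechanism. We prove that, at every sample size above a bound depending only on $d$, there is a randomized test whose size is exactly $\alpha$ for all means, covariance matrices and mechanisms. Its power exceeds $\alpha$, and tends to one with the sample size, against every non-normal population with finite moments of order $d-1$, provided that the conditional probability of a complete observation is everywhere positive. At null distributions under which complete observations occur, and under contiguous alternatives, the test is asymptotically equivalent to an efficient version of Mardia's kurtosis test.
}
\end{abstract}

\section{Introduction}
\label{introduction}

The standard likelihood and imputation methods for incomplete multivariate data assume that the population is normal and that the data are missing at random (MAR); see Rubin (1976) and Little and Rubin (2002). These methods allow any pattern of missing values and require no model for the missingness mechanism. A test of the normality assumption should be valid in the same generality.

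Yamada, Romer, and Richards (2015) extended the kurtosis statistic of Mardia (1970) to two-step monotone data that are missing completely at random (MCAR), and obtained its limiting distribution. Other kurtosis tests for incomplete data are due to Yuan, Lambert, and Fouladi (2004) and Kurita and Seo (2022). Tests based on characteristic functions were studied by Aleksi\'c and Milo\v{s}evi\'c (2024) and Gaigall and W\"ubbolding (2026). The work closest to ours is that of Morikawa, Kano, and Sugasawa (2026), who allow nonmonotone MAR data. They complete the sample from the fitted model, compare the result with that model by a kernel statistic, and show that the bootstrap gives the correct level asymptotically.

In this paper, we ask whether normality can be tested under MAR at a fixed sample size. We seek a test that rejects with probability exactly $\alpha$ for every normal population and every mechanism, and with probability greater than $\alpha$ for non-normal populations. The nuisance parameter is infinite-dimensional, the complete cases are a biased sample, and the affine invariance available for monotone MCAR data is lost.

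We prove that such tests exist, against all alternatives that produce complete cases and satisfy either a moment condition or a smoothness condition. One sample size $N_0(d)$ serves for all of these alternatives. The tests are also consistent against them, and they have the local power of the efficient kurtosis test whenever complete cases occur. These are existence theorems: the tests are randomized, we do not compute $N_0(d)$, and we do not claim that the construction is practical.

The proof has three parts. We first construct a large family of bounded unbiased estimating functions that are rational in the mean and covariance matrix. We then eliminate those parameters and show that the resulting polynomial equations have no spurious solution among the distributions considered. Finally, we turn the equations into tests. The use of differential operators and polynomial ideals to construct similar tests goes back to Wijsman (1958) and Linnik (1968), and McCormack (2025) obtained unbiased tests in multinomial models from sums of squares of polynomials. Our last step is a second-order relative of the leave-one-out tests for a mean of Zhu and Duchi (2026) and Orabona (2027).

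The paper is arranged as follows. Section \ref{prelim} describes the model. In Section \ref{kurtosis}, we define a kurtosis statistic suited to MAR data and state a characterization of normality that involves only $N_0(d)$ observations. Section \ref{power} contains the main theorem and an application to two-step monotone data. The three parts of the proof occupy Appendices \ref{estimating}, \ref{elimination}, and \ref{construction}.

\section{Notation and preliminaries}
\label{prelim}

Let $[d]=\{1,\ldots,d\}$. For $r\subset[d]$, we write $z_r$ and $\Sigma_{rr}$ for the corresponding subvector and submatrix, and $r^c$ for the complement of $r$. An observation is a pair $O=(R,Z_R)$, where $Z\in\RR^d$ and $R\subset[d]$ is the set of observed coordinates. Its distribution is a family $Q=(q_r)$ of nonnegative measures on the spaces $\RR^r$, with total mass one. The data $O_1,\ldots,O_N$ are independent with distribution $Q$.

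Let $\Theta$ be the set of pairs $\theta=(\mu,\Sigma)$ with $\Sigma$ positive definite. We denote by $\phi_\theta$ the $N_d(\mu,\Sigma)$ density and by $\phi_{\theta,r}$ its marginal densities. An {\it MAR mechanism} is a family $\pi$ of measurable functions $\pi_r:\RR^r\to[0,1]$ with $\sum_r\pi_r(z_r)=1$ almost everywhere; here $\pi_r(z_r)=P(R=r\mid Z=z)$. Let $Q_{\theta,\pi}$ be the distribution with densities $\pi_r\phi_{\theta,r}$. The null hypothesis is
$$
\cN=\{Q_{\theta,\pi}:\ \theta\in\Theta,\ \pi \text{ is an MAR mechanism}\}.
$$

We call $Q$ {\it regular} if $q_{[d]}\ne0$ and at least one of the following holds:
\begin{itemize}
\item[(R1)] every $q_r$ has finite moments of order $d-1$;
\item[(R2)] every $q_r$ has a density of class $C^{d-1}$.
\end{itemize}
Thus a member of $\cN$ is regular exactly when complete cases have positive probability. A regular alternative need not arise from an MAR mechanism.

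For $f\in L^2(\phi_\theta)$, define $(\cA_\theta f)(r,z_r)=E_\theta(f(Z)\mid Z_r=z_r)$. Since $\sum_r\pi_r=1$, we have, for $Q=Q_{\theta,\pi}$,
\begin{equation}
\label{contraction}
E_Q\,\cA_\theta f=E_\theta f,\qquad E_Q(\cA_\theta f)^2\le E_\theta f^2 .
\end{equation}
The score for $\theta$ is $s_\theta(O)=\nabla_\theta\log\phi_{\theta,R}(Z_R)$, and it equals $\cA_\theta\nabla_\theta\log\phi_\theta$.

The following identification property is known; cf.\ Gill, van der Laan, and Robins (1997).

\begin{lemma}
\label{ident}
Let $f$ be a probability density with marginals $f_r$, and let $\pi$ and $\tilde\pi$ be MAR mechanisms. If $\pi_rf_r=\tilde\pi_r\phi_{\theta,r}$ for all $r$, then $f=\phi_\theta$ almost everywhere on $\{\pi_{[d]}>0\}$. In particular, a regular member of $\cN$ determines $\theta$.
\end{lemma}

\begin{proof}
The families $a_r=\pi_r\phi_{\theta,r}$ and $b_r=\tilde\pi_rf_r$ each have total mass one, and so does $(a_rb_r)^{1/2}=\pi_rf_r$. Hence $\sum_r\int(a_r^{1/2}-b_r^{1/2})^2=0$, which gives $a_r=b_r=\pi_rf_r$. Now take $r=[d]$.
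\end{proof}

\section{Testing normality with data missing at random}
\label{kurtosis}

\subsection{The kurtosis statistic}

Let $\hat\theta$ maximize $\sum_j\log\phi_{\theta,R_j}(Z_{j,R_j})$ over those $\theta$ for which the entries of $\mu$, $\Sigma$, and $\Sigma^{-1}$ are at most $\log(N+2)$ in absolute value. Let $\delta_j$ be the squared Mahalanobis distance of the observed part of the $j$th vector, computed at $\hat\theta$, and let $m_j=d-|R_j|$. Replacing each term of Mardia's statistic by its fitted conditional expectation gives
\begin{equation}
\label{btilde}
\tilde b=\frac1N\sum_{j=1}^N\big\{\delta_j^2+2m_j\delta_j+m_j(m_j+2)\big\}.
\end{equation}

More generally, let $h:\RR^d\to\RR^l$ be a polynomial map with mean zero under $N_d(0,I)$, whose components are linearly independent modulo polynomials of degree at most two. Put $h_\theta(z)=h(\Sigma^{-1/2}(z-\mu))$ and $a_\theta=\cA_\theta h_\theta$, and define
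\begin{equation}
\label{WN}
W_N=\hat\Gamma^{-1/2}N^{-1/2}\sum_{j=1}^Na_{\hat\theta}(O_j).
\end{equation}
Here $\hat\Gamma$ is the empirical second-moment matrix of the residuals from the least squares regression of $a_{\hat\theta}(O_j)$ on $s_{\hat\theta}(O_j)$, and $W_N=0$ if $\hat\Gamma$ is singular. For $h(x)=\|x\|^4-d(d+2)$, the statistic $W_N$ is the studentized form of $\tilde b-d(d+2)$. The Hermite polynomials of degree three give a skewness statistic.

\begin{lemma}
\label{expansion}
Let $Q=Q_{\theta,\pi}$ be regular. The residual from the projection of $a_\theta$ on $s_\theta$ in $L^2(Q)$ has a nonsingular covariance matrix $\Gamma$. If $\xi$ denotes $\Gamma^{-1/2}$ times that residual, then
$$
W_N=N^{-1/2}\sum_{j=1}^N\xi(O_j)+o_p(1).
$$
\end{lemma}

\begin{proof}
On complete cases, a nontrivial linear combination of the components of $a_\theta$ and $s_\theta$ is a nonzero polynomial. Hence $E_Qs_\theta s_\theta'$ and $\Gamma$ are nonsingular.

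The average log-likelihood is linear in finitely many sample moments. On the set over which we maximize, its coefficients are bounded by a power of $\log N$, so it differs from its expectation by $o_p(1)$ uniformly. The expectation at $\theta$ exceeds that at $\vartheta$ by a Kullback--Leibler divergence, which is at least $\int\pi_{[d]}(\phi_\theta^{1/2}-\phi_\vartheta^{1/2})^2$. If this integral tends to zero then, along a subsequence, the quadratic polynomials $\log\phi_\vartheta$ converge to $\log\phi_\theta$ on a set of positive measure, so that $\vartheta\to\theta$. Therefore $\hat\theta$ is consistent.

The functions $a_\vartheta$ and $s_\vartheta$ are polynomials on each pattern, with coefficients that are smooth in $\vartheta$. Differentiating $E_{Q_{\vartheta,\pi}}a_\vartheta=0$ gives $E_Q\,\partial_\theta a_\theta=-E_Qa_\theta s_\theta'$. The result now follows by Taylor expansion of the likelihood equations and of (\ref{WN}).
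\end{proof}

\subsection{A finite-sample characterization of normality}

Lemma \ref{expansion} yields only an asymptotic test. Exact inference rests on the next result, which is proved in Appendix \ref{elimination}.

\begin{theorem}
\label{character}
For every $d$ there exist an integer $N_0=N_0(d)$ and a measurable function $\omega(O_1,\ldots,O_{N_0})$, with values in $[-1,1]$, such that
\begin{itemize}
\item[(i)] $E_Q\,\omega\ge0$ for every $Q$;
\item[(ii)] $E_Q\,\omega=0$ for every $Q\in\cN$;
\item[(iii)] $E_Q\,\omega>0$ for every regular $Q\notin\cN$.
\end{itemize}
\end{theorem}

\section{The null and non-null behavior of the exact test}
\label{power}

A randomized test is a function $\tau_N$ of the sample, with values in $[0,1]$, that gives the probability of rejection. Let $\chi^2_{l,\alpha}$ be the upper $\alpha$-point of the $\chi^2_l$ distribution. The following theorem is our main result.

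\begin{theorem}
\label{main}
Fix $\alpha\in(0,1)$ and a statistic $W_N$ of the form (\ref{WN}). There are randomized tests $\tau_N$, $N\ge N_0(d)$, with the following properties.
\begin{itemize}
\item[(a)] $E_Q\tau_N=\alpha$ for every $Q\in\cN$ and every $N\ge N_0(d)$.
\item[(b)] $E_Q\tau_N\ge\alpha$ for every $Q$ and every $N\ge N_0(d)$. The inequality is strict if $Q$ is regular and $Q\notin\cN$.
\item[(c)] $E_Q\tau_N\to1$ for every regular $Q\notin\cN$.
\item[(d)] $\tau_N-\one\{\|W_N\|^2>\chi^2_{l,\alpha}\}\to0$ in probability under every regular $Q\in\cN$, and hence under every sequence of alternatives contiguous to it.
\end{itemize}
\end{theorem}

We prove the theorem in Appendix \ref{construction}. In terms of the underlying population, it has the following consequence.

\begin{corollary}
\label{population}
Suppose that $Z$ does not have a nonsingular normal distribution and that $E\|Z\|^{d-1}<\infty$. Suppose also that $P(R=r\mid Z=z)=\pi_r(z_r)$, where $\sum_r\pi_r(z_r)=1$ and $\pi_{[d]}(z)>0$ for all $z$. Then the power of $\tau_N$ exceeds $\alpha$ for every $N\ge N_0(d)$, and it tends to one as $N\to\infty$.
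\end{corollary}

\begin{proof}
The distribution $Q$ is regular. If $Q\in\cN$, then $q_{[d]}$ is absolutely continuous, so $Z$ has a density. That density is normal by Lemma \ref{ident}.
\end{proof}

\begin{remark}
Let $l=1$ and let $Q_{\theta,\pi}$ be regular. Consider a family of populations $P_t$ with $P_0=N_d(\mu,\Sigma)$ that is differentiable in quadratic mean, with score equal to $h_\theta$ plus a quadratic polynomial. By (d) and Le Cam's third lemma, the power of $\tau_N$ under $P_{t/\sqrt N}$ and $\pi$ tends to $P\{|N(t\Gamma^{1/2},1)|^2>\chi^2_{1,\alpha}\}$. Now $\Gamma$ is the efficient information for $t$ when $\theta$ is unknown and $\pi$ is known. This limit is therefore the largest possible for asymptotically unbiased tests, even those that use $\pi$ (Choi, Hall, and Schick, 1996).
\end{remark}

\begin{remark}
The positivity assumption in Corollary \ref{population} cannot simply be omitted. If one block of variables is never observed when the other lies in a certain set, then its conditional distribution on that set has no effect on $Q$. Condition (R2) covers heavy-tailed populations, such as the multivariate Cauchy, under smooth mechanisms. We do not know whether the requirement that (R1) or (R2) hold can be removed. The limits in (c) and (d) are pointwise in $Q$.
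\end{remark}

\subsection{Application to two-step monotone data}

Let $Z=(X,Y)$, where $Y\in\RR^q$ is always observed and $X\in\RR^p$ is observed with probability $\pi(Y)$. With unit weights, the statistic of Yamada, Romer, and Richards (2015) is $b_{2,p,q}=N^{-1}\sum_j\delta_j^2$. If there are $n$ complete cases, it is centered at
$$
\nu=\frac nN(p+q)(p+q+2)+\Big(1-\frac nN\Big)q(q+2).
$$
Let $\delta(Y)$ be the population squared Mahalanobis distance of $Y$. For a normal population with $E\pi(Y)>0$, the statistic converges in probability to $q(q+2)+2pE\{\pi(Y)\delta(Y)\}+p(p+2)E\pi(Y)$. Hence
$$
b_{2,p,q}-\nu\to2p\,\Cov\big(\pi(Y),\delta(Y)\big).
$$
The limit is zero under their MCAR assumption. It is not zero if, for example, $X$ is recorded only when $\delta(Y)$ exceeds a positive threshold. Their test then rejects a normal population with probability tending to one. The additional terms in (\ref{btilde}) remove this bias, and the test $\tau_N$ has size exactly $\alpha$.

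\bigskip
\bigskip

{
\noindent
{\bf\Large References}
\medskip
\parskip=3pt
\parindent=0pt

Aleksi\'c, D., and Milo\v{s}evi\'c, B. (2024). To impute or not to? Testing multivariate normality on incomplete dataset: Revisiting the BHEP test. arXiv:2404.07136.

Choi, S., Hall, W. J., and Schick, A. (1996). Asymptotically uniformly most powerful tests in parametric and semiparametric models. {\it Ann. Statist.}, {\bf 24}, 841--861.

Gaigall, D., and W\"ubbolding, P. (2026). A BHEP test for multivariate normality on incomplete data. arXiv:2607.03335.

Gill, R. D., van der Laan, M. J., and Robins, J. M. (1997). Coarsening at random: Characterizations, conjectures, counter-examples. In {\sl Proceedings of the First Seattle Symposium in Biostatistics}, 255--294. Springer, New York.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. {\it Ann. Math. Statist.}, {\bf 19}, 293--325.

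Kurita, E., and Seo, T. (2022). Multivariate normality test based on kurtosis with two-step monotone missing data. {\it J. Multivariate Anal.}, {\bf 188}, 104824.

Linnik, Yu. V. (1968). {\sl Statistical Problems with Nuisance Parameters}. American Mathematical Society, Providence, RI.

Little, R. J. A., and Rubin, D. B. (2002). {\sl Statistical Analysis with Missing Data} (second edition). Wiley, Hoboken, NJ.

Mardia, K. V. (1970). Measures of multivariate skewness and kurtosis with applications. {\it Biometrika}, {\bf 57}, 519--530.

McCormack, A. (2025). On the existence of unbiased hypothesis tests: An algebraic approach. arXiv:2506.08259.

Morikawa, K., Kano, Y., and Sugasawa, S. (2026). On ignorability beyond missing at random: Completion-invariant missingness for nonmonotone missing data. arXiv:2611.16278.

Mumford, D. (1976). {\sl Algebraic Geometry I: Complex Projective Varieties}. Springer, Berlin.

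Orabona, F. (2027). Leave-one-out testing by betting. arXiv:2612.40567.

Rubin, D. B. (1976). Inference and missing data. {\it Biometrika}, {\bf 63}, 581--592.

Serre, J.-P. (1956). G\'eom\'etrie alg\'ebrique et g\'eom\'etrie analytique. {\it Ann. Inst. Fourier}, {\bf 6}, 1--42.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. {\it Ann. Statist.}, {\bf 9}, 1135--1151.

Weyl, H. (1916). \"Uber die Gleichverteilung von Zahlen mod. Eins. {\it Math. Ann.}, {\bf 77}, 313--352.

Wijsman, R. A. (1958). Incomplete sufficient statistics and similar tests. {\it Ann. Math. Statist.}, {\bf 29}, 1028--1045.

Yamada, T., Romer, M. M., and Richards, D. St. P. (2015). Kurtosis tests for multivariate normality with monotone incomplete data. {\it TEST}, {\bf 24}, 532--557. arXiv:1411.7060.

Yuan, K.-H., Lambert, P. L., and Fouladi, R. T. (2004). Mardia's multivariate kurtosis with missing data. {\it Multivariate Behav. Res.}, {\bf 39}, 413--437.

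Zhu, Y., and Duchi, J. C. (2026). Finite-sample nonparametric mean tests: Leave-one-out duality and asymptotic optimality. arXiv:2609.05360.
}

\appendix

\section{Bounded rational estimating functions}
\label{estimating}

By (\ref{contraction}), $\cA_\theta f$ is an unbiased estimating function under every mechanism when $E_\theta f=0$. Polynomials $f$ give functions that are rational in $\theta$ but unbounded, whereas a fixed bounded $f$ usually gives a transcendental function of $\theta$. We need rationality and boundedness together.

\subsection{An algebraic lemma}

For $j\in r$, define the operator (cf.\ Stein, 1981)
$$
D_j^rf=\phi_{\theta,r}^{-1}\,\partial_j(\phi_{\theta,r}f)=\partial_jf-\big(\Sigma_{rr}^{-1}(z_r-\mu_r)\big)_jf .
$$
For fixed $r$ these operators commute. We put $D_U^r=\prod_{j\in U}D_j^r$ and omit the superscript when $r=[d]$. Let $G$ be a smooth function of $z_U$ whose derivatives of all orders grow at most polynomially. Integrating $\prod_{j\in U}\partial_j(\phi_\theta G)$ over $z_{r^c}$ gives
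\begin{equation}
\label{marginal}
E_\theta(D_UG\mid Z_r)=\one\{U\subset r\}\,D_U^rG .
\end{equation}

Let $\Theta_\CC$ be the set of complex pairs $(\mu,\Sigma)$ in which $\Sigma$ is symmetric and has nonzero principal minors. Let $\cO$ be the integral domain generated over $\CC$ by the entries of $\mu$ and $\Sigma$ and the reciprocals of those minors. Put $y_j=z_j-\ii$, where $\ii=\sqrt{-1}$. A {\it series in $y_U$} is a formal sum $\sum_{a\in\mathbb{Z}^U}c_ay^a$ with $c_a\in\cO$ and with exponents bounded above. It has {\it order $n$} if $c_a=0$ unless $a_j\le-n$ for all $j\in U$. Each operator $D_j^r$ acts on series and raises the degree in each variable by at most one.

\begin{lemma}
\label{flat}
For every $n\ge1$ there are finite series $G_U$ in $y_U$, $U\subset[d]$, with $G_\emptyset=1$, such that
\begin{equation}
\label{chi}
\chi_r=\sum_{U\subset r}D_U^rG_U
\end{equation}
is a series in $y_r$ of order $n$ for every nonempty $r\subset[d]$.
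\end{lemma}

\begin{proof}
We use induction on $d$, the case $d=0$ being trivial.

{\it Step 1: A solution in infinite series.} The series $x_j=z_j-\mu_j=y_j+\ii-\mu_j$ is invertible. The operator $\cE=\exp(-\frac12\sum_{j,k}\Sigma_{jk}\partial_j\partial_k)$ is well defined on series, since each coefficient of the result receives finitely many contributions. It maps series in $y_U$ to series in $y_U$, and $\cE x_k=(x_k-\sum_j\Sigma_{kj}\partial_j)\cE$. Fix $r\ne\emptyset$ and put $w=\Sigma_{rr}^{-1}x_r$. It follows that $D_j^r\cE=-\cE w_j$ on series in $y_r$.

The matrix $I-\Sigma_{rr}\,\mathrm{diag}(w_j/x_j)$ annihilates the vector $x_r$, so its determinant vanishes:
$$
\sum_{U\subset r}(-1)^{|U|}\det(\Sigma_{UU})\prod_{j\in U}\frac{w_j}{x_j}=0 .
$$
Applying $\cE$, we see that the series $G_U=\det(\Sigma_{UU})\,\cE\prod_{j\in U}x_j^{-1}$ give $\chi_r=0$ for all $r\neq\emptyset$.

{\it Step 2: A division property.} Call a series in $y_U$ {\it $n$-finite} if it is the sum of a finite series and a series of order $n$. Equivalently, for every $j\in U$ and $b>-n$, the coefficient of $y_j^b$ is a finite series in the other variables. We claim that $H$ is $n$-finite whenever $D_k^UH$ is $n$-finite.

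Fix $j\in U$ and write $H=\sum_bH_by_j^b$. The coefficient of $y_j^{b+1}$ in $D_k^UH$ is $-(\Sigma_{UU}^{-1})_{kj}H_b$, plus the result of applying differential operators with polynomial coefficients to $H_{b+1}$ and $H_{b+2}$. Now $(\Sigma_{UU}^{-1})_{kj}$ is a nonzero element of $\cO$, and $H_b=0$ for large $b$. By descending induction, $H_b$ is finite for all $b\ge-n$. This proves the claim.

{\it Step 3: Truncation.} List the nonempty subsets of $[d]$ as $U_1,U_2,\ldots$ in order of nondecreasing size. We prove by induction on $k$ that, for every $n$, there are series $G_U$ with $G_\emptyset=1$ such that $G_{U_1},\ldots,G_{U_k}$ are finite and all $\chi_r$, $r\neq\emptyset$, have order $n$. Step 1 is the case $k=0$.

Let $U=U_{k+1}$. Apply the lemma in dimension $|U^c|<d$, with order $n+d$, and substitute for the parameters the conditional mean and covariance matrix of $Z_{U^c}$ given $Z_U=z_U$. The principal minors of this matrix are ratios of principal minors of $\Sigma$, so the coefficients remain in $\cO$. For $j\in V\subset U^c$, the operator $D_j^{U\cup V}$ is the one associated with the conditional density of $Z_V$. We thus obtain finite series $G'_V$ in $y_{U\cup V}$, $V\subset U^c$, with $G'_\emptyset=1$, such that for each $r\supset U$,
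$$
\chi'_r=\sum_{V\subset r\setminus U}D_V^rG'_V
$$
has degree at most $-(n+d)$ in each $y_j$, $j\in r\setminus U$. Let $e\ge0$ bound the degrees of all the $\chi'_r$ in the variables $y_j$, $j\in U$.

Take the series $G_V$ supplied by the induction hypothesis for $k$, with order $n'=n+d+e$. Every $G_V$ with $V\subsetneq U$ is finite, so (\ref{chi}) with $r=U$ shows that $D_U^UG_U$ is $n'$-finite. By Step 2, there is a series $F$ in $y_U$, of order $n'$, such that $G_U-F$ is finite.

Replace $G_{U\cup V}$ by $G_{U\cup V}-FG'_V$ for each $V\subset U^c$. This makes $G_U$ finite and leaves $G_{U_1},\ldots,G_{U_k}$ unchanged. It alters $\chi_r$ only if $r\supset U$, and then by $-D_U^r(F\chi'_r)$. Since $F\chi'_r$ has order $n+d$, the alteration has order $n$. This completes both inductions.
\end{proof}

\subsection{The estimating functions}

Fix a nonempty $S\subset[d]$. Apply Lemma \ref{flat}, with $n=d$, to the conditional distribution of $Z_{S^c}$ given $Z_S$, and take real parts for $\theta\in\Theta$ and real $z$. This gives real smooth functions $G_V^S(z_S,z_V)$, $V\subset S^c$, which are polynomials in $z_S$. For $r\supset S$ put
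$$
\chi_r^S=\sum_{V\subset r\setminus S}D_V^rG_V^S,\qquad \chi^S=\chi^S_{[d]}.
$$
These functions depend on $\theta$ only through the conditional distribution. By (\ref{marginal}) for that distribution, $E_\theta(\chi^S\mid Z_r)=\chi_r^S$; in particular, $E_\theta(\chi^S\mid Z_S)=1$.

For real $g\in C_c^\infty(\RR^S)$, define
\begin{equation}
\label{Ldef}
(L_\theta^Sg)(r,z_r)=\one\{S\subset r\}\,D_S^r(g\chi_r^S).
\end{equation}
Since $D_S(g\chi^S)=\sum_VD_{S\cup V}(gG_V^S)$, equations (\ref{marginal}) and (\ref{contraction}) give
\begin{equation}
\label{unbiased}
L_\theta^Sg=\cA_\theta D_S(g\chi^S),\qquad E_{Q_{\theta,\pi}}L_\theta^Sg=0\quad\text{for all }\theta,\pi .
\end{equation}
The function (\ref{Ldef}) has compact support in $z_S$. It involves no positive power of $y_j$, $j\notin S$, because $D_S^r$ raises degrees by at most $d$. As $|y_j|\ge1$ on the real line, we may write
\begin{equation}
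\label{finite}
L_\theta^S=\sum_{a=1}^{m_S}c_a^S(\theta)L_a^S .
\end{equation}
Here the $c_a^S\in\cO$ have real coefficients, and the $L_a^S$ are linearly independent differential operators, free of $\theta$, that map $C_c^\infty(\RR^S)$ continuously into the bounded real functions of $O$. The number $m_S$ does not depend on $g$. By rationality, (\ref{Ldef}) and (\ref{finite}) extend to $\Theta_\CC$. The vector $c^S(\theta)$ never vanishes, since the component $r=S$ of $L_\theta^S$ is $D_S^S$.

Below, $\cD^*$ denotes the transpose of a differential operator $\cD$, acting on distributions in the sense of Schwartz.

\begin{lemma}
\label{cutoff}
Let $T=S^c$. Let $C(z)$ be a normal density in $z_T$ with constant covariance matrix and with mean affine in $z_S$, and form $\chi^S$ from $C$. Let $\cD$ be a product of at most $d$ operators of the form $\epsilon\partial_j+\lambda(z)$, where $j\in S$, $\epsilon\in\{0,1\}$, and $\lambda$ is a complex affine function. Let $u$ be a finite signed measure with $\int\cD(g\chi^S)\,du=0$ for all $g\in C_c^\infty(\RR^S)$. If $v=\cD^*u$ satisfies $\partial_j(v/C)=0$ for all $j\in T$, then $v=0$.
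\end{lemma}

\begin{proof}
We have $v=C\cdot a(z_S)$ for a distribution $a$ on $\RR^S$. Let $\kappa_n(z_T)=\kappa(z_T/n)$, where $\kappa\in C_c^\infty$ equals one near the origin. Multiplication by $\kappa_n$ commutes with $\cD$, so
$$
\int\kappa_n\,\cD(g\chi^S)\,du=\Big\langle a,\ g\int\kappa_n\chi^SC\,dz_T\Big\rangle .
$$
The left side tends to zero, because $\cD(g\chi^S)$ is bounded. The test function on the right tends to $g$ in $C_c^\infty$. Hence $a=0$.
\end{proof}

\begin{lemma}
\label{dense}
For $\theta\in\Theta$, the functions $D_S(g\chi^S)$, with $S\neq\emptyset$ and $g\in C_c^\infty(\RR^S)$, span a dense subspace of $\{f\in L^2(\phi_\theta):E_\theta f=0\}$.
\end{lemma}

\begin{proof}
Let $f$ be orthogonal to all of them, and put $u=f\phi_\theta\,dz$. We show that $D_S^*u=0$ for all $S\ne\emptyset$, by descending induction on $|S|$. Let $C$ be the conditional density of $Z_{S^c}$ given $Z_S$. For $j\notin S$, the induction hypothesis $D_j^*D_S^*u=0$ says that $\partial_j(D_S^*u/C)=0$, so Lemma \ref{cutoff} applies. Taking $S=\{j\}$ gives $\partial_jf=0$ for every $j$, so $f$ is constant.
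\end{proof}

\section{Elimination of the mean and covariance matrix}
\label{elimination}

Let $[c(\theta)]$ be the point of $\prod_S\mathbb{P}^{m_S-1}(\CC)$ with homogeneous coordinates $c^S(\theta)$, and let $\cY$ be the closure of $\{[c(\theta)]:\theta\in\Theta_\CC\}$. We use two standard facts (Mumford, 1976, Chapter 2). The Euclidean and Zariski closures of the image of an algebraic map coincide, so $\cY$ is a projective variety. Also, projection along a projective factor maps algebraic sets to algebraic sets.

For any $Q$, define $v_Q^S(g)=(E_QL_a^Sg)_{a\le m_S}$ and
$$
\cY(Q)=\{\gamma\in\cY:\ \gamma^S\cdot v_Q^S(g)=0\text{ for all }S\text{ and }g\},
$$
where the dot denotes the bilinear pairing. By (\ref{unbiased}), $[c(\theta)]\in\cY(Q_{\theta,\pi})$.

\subsection{The absence of spurious solutions}

A point of $\cY$ may correspond to a covariance matrix that is complex, indefinite, singular, or infinite. The next result excludes all of these possibilities.

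\begin{proposition}
\label{key}
Let $Q$ be regular, and suppose that no $q_r$, $r\ne\emptyset$, gives positive mass to a hyperplane. Let $\theta_n\in\Theta_\CC$ and $[c(\theta_n)]\to\gamma\in\cY(Q)$. Then a subsequence of $(\theta_n)$ converges to some $\theta\in\Theta$, and $Q=Q_{\theta,\pi}$ for an MAR mechanism $\pi$.
\end{proposition}

\begin{proof}
At $\theta_n$ we have $D_j=\partial_j+\lambda_{j,n}$, where $\lambda_{j,n}(z)=-(\Sigma_n^{-1}(z-\mu_n))_j$. After passing to a subsequence, there is a set $J\subset[d]$ with the following properties. For $j\in J$, the affine function $\lambda_{j,n}$ converges to a limit $\lambda_j$, and we set $\rho_{j,n}=1$. For $j\notin J$, there are numbers $\rho_{j,n}\to\infty$ such that $\lambda_{j,n}/\rho_{j,n}\to\lambda_j\ne0$. The operators $D_j/\rho_{j,n}$ therefore converge to the commuting operators
$$
\Db_j=\partial_j+\lambda_j\quad(j\in J),\qquad \Db_j=\lambda_j\quad(j\notin J).
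$$
Since $\Sigma_n^{-1}$ is symmetric, $\lambda_j$ does not involve $z_J$ when $j\notin J$. For the same reason, there is a complex quadratic polynomial $\Phi$ with $\partial_j\Phi=\lambda_j$ for $j\in J$. Write $K_{jk}=-\partial_j\partial_k\Phi$.

Let $J_0$ be the set of $j\in J$ for which $\lambda_j$ has real coefficients. Let $\Delta$ consist of the empty set and all $T\subset J_0$ for which $K_{TT}$ is positive definite. For $T\in\Delta$, the function $C_T=e^\Phi/\int e^\Phi dz_T$ is a real normal density in $z_T$. We put $E_Tf=\int fC_T\,dz_T$ and
\begin{equation}
\label{udef}
u(dz)=\sum_{T\in\Delta}q_{T^c}(dz_{T^c})\,C_T(z)\,dz_T .
\end{equation}
This is a finite nonnegative measure, and $u\ge q_{[d]}\ne0$. It gives no mass to hyperplanes. It has finite moments of order $d-1$ under (R1), and a $C^{d-1}$ density under (R2).

\smallskip
{\it Step 1: The limiting equations.} Let $S\ne\emptyset$ with $S^c\in\Delta$, and form $\chi^S$ and $\chi^S_r$ from $C_{S^c}$. We claim that
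\begin{equation}
\label{limiteq}
\int\Db_S(g\chi^S)\,du=0\qquad\text{for all }g\in C_c^\infty(\RR^S).
\end{equation}
The conditional mean and covariance matrix of $Z_{S^c}$ given $Z_S$, computed at $\theta_n$, converge to those of $C_{S^c}$. Hence the coefficients of each $\chi_r^S$ converge.

Let $r\supset S$, $T=r^c$, and $j\in S$. At $\theta_n$, with $K_n=\Sigma_n^{-1}$, we have
$$
D_j^r=\partial_j+\lambda_{j,n}-(K_n)_{jT}\big((K_n)_{TT}\big)^{-1}\lambda_{T,n},
$$
and the last term converges. Thus $D_j^r/\rho_{j,n}$ converges to an operator $\Db_j^r$, which equals $\partial_j+E_T\lambda_j$ for $j\in J$ and $\lambda_j$ for $j\notin J$. In both cases $\Db_j^rE_Tf=E_T\Db_jf$; for $j\in J$ this follows from $\partial_j\log C_T=\lambda_j-E_T\lambda_j$.

Consequently, $L^S_{\theta_n}/\prod_{j\in S}\rho_{j,n}$ converges, within the span of the $L_a^S$, to the operator
$$
g\mapsto\one\{S\subset r\}\,E_{r^c}\Db_S(g\chi^S).
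$$
This operator is nonzero, since its component $r=S$ is a product of nonzero differential operators with polynomial coefficients. Its coordinate vector therefore represents $\gamma^S$. As $\gamma\in\cY(Q)$, the terms of (\ref{udef}) with $T\subset S^c$ together contribute zero to (\ref{limiteq}). Each remaining term also contributes zero, because $E_T\Db_jf=0$ for $j\in T\cap S$. This proves (\ref{limiteq}).

\smallskip
{\it Step 2: We have $\Db_S^*u=0$ for every nonempty $S\supset J_0^c$.} We use descending induction on $|S|$. Put $T=S^c\subset J_0$ and $v=\Db_S^*u$. By the induction hypothesis, $\partial_j(e^{-\Phi}v)=0$ for $j\in T$. If $T\in\Delta$, then $v=0$ by (\ref{limiteq}) and Lemma \ref{cutoff}.

Suppose that $T\notin\Delta$, so that $|S|\le d-1$. Choose a real vector $w\ne0$, supported in $T$, with $\beta=-w'Kw\ge0$. Let $\ell=\sum_jw_j\lambda_j$, a real affine function. The translate $v_t=v(\cdot+tw)$ satisfies
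\begin{equation}
\label{translate}
v_t=e^{t\ell+\beta t^2/2}\,v .
\end{equation}
For test functions $f$ supported in a fixed compact set $F$, the definition of $v$ gives
\begin{equation}
\label{growth}
|\langle v_t,f\rangle|\le \mathrm{const}\cdot(1+|t|)^{d-1}\,u(F+tw)\,\|f\|_{C^{d-1}}.
\end{equation}
If $f$ is supported in $\{\ell>0\}$, then $\langle v,f\rangle=\langle v_t,fe^{-t\ell-\beta t^2/2}\rangle\to0$ as $t\to+\infty$. The set $\{\ell<0\}$ is treated by letting $t\to-\infty$. Thus $v$ is supported in $\{\ell=0\}$.

If $\ell\equiv0$, then $\beta=0$ and the coefficients of $\Db_S$ are constant along $w$. In this case (\ref{growth}) holds without the factor $(1+|t|)^{d-1}$, and $v=v_t\to0$.

If $\ell\not\equiv0$, then $\{\ell=0\}$ is empty or a hyperplane. Under (R2), $v$ is a continuous function, so it vanishes. Under (R1), the right side of (\ref{growth}) tends to zero as $|t|\to\infty$. Since $v$ has order at most $d-1$, we have $\ell^dv=0$. By (\ref{translate}), $e^{-\beta t^2/2}\langle v_t,f\rangle$ is then a polynomial in $t$ that tends to zero. It vanishes identically, and again $v=0$.

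\smallskip
{\it Step 3: We have $J_0=[d]$.} Suppose not. Put $B=J\setminus J_0$, $\Lambda=\prod_{j\notin J}\lambda_j$, and $\Psi=\mathrm{Im}\,\Phi$. Step 2 with $S=J_0^c$ gives $\prod_{j\in B}\partial_j\,(e^{-\Phi}\Lambda u)=0$. The corresponding mixed differences therefore vanish. Since $\Lambda$ does not involve $z_B$, for every $t\in\RR^B$ we obtain
\begin{equation}
\label{difference}
\Lambda(z)\sum_{A\subset B}(-1)^{|A|}e^{-\Phi(z+t_A)}\,u(dz+t_A)=0,
\end{equation}
where $t_A=\sum_{j\in A}t_je_j$ and the $e_j$ are the coordinate vectors.

Fix $z^0$ such that $\Lambda(z^0)\ne0$ and $\partial_j\Psi(z^0)\ne0$ for all $j\in B$. The excluded points lie in finitely many hyperplanes. We have
$$
\Psi(z^0+t_A)-\Psi(z^0)=\sum_{j\in A}p_j(t_j)+\sum_{j,k\in A,\ j<k}(\partial_j\partial_k\Psi)\,t_jt_k ,
$$
where each $p_j$ is a nonconstant polynomial. The $p_j(t_j)$ and the nonzero cross terms are linearly independent modulo constants. They remain so on the curve $t_j=x^{3^j}$, $x\in\RR$, where their degrees are distinct. By the equidistribution theorem of Weyl (1916), their joint values modulo $2\pi$ are dense in the torus.

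Choose $t$ so that, modulo $2\pi$, each $p_j(t_j)$ is close to $\pi$ and each cross term is close to zero. Then all the numbers $(-1)^{|A|}e^{-\ii\{\Psi(z+t_A)-\Psi(z)\}}$ have positive real part for $z$ near $z^0$. Multiply (\ref{difference}) by $e^{\ii\Psi(z)}/\Lambda(z)$ and take real parts. Near $z^0$ this gives a sum of nonnegative measures equal to zero, and the term $A=\emptyset$ shows that $u$ vanishes there. Thus $u$ is concentrated on finitely many hyperplanes, a contradiction.

\smallskip
{\it Step 4: Conclusion.} By Steps 2 and 3, $\Db_j^*u=0$ for every $j$, and $\Phi$ may be taken to be real. So $u$ has a density proportional to $e^\Phi$. Since $u$ is finite and nonzero, $K$ is positive definite. Hence $\theta_n\to\theta\in\Theta$, and $\Delta$ contains every subset of $[d]$. It follows that $u$ has mass one and density $\phi_\theta$. By (\ref{udef}), each $q_r$ has a density $\pi_r\phi_{\theta,r}$ with $0\le\pi_r\le1$, and $\sum_r\pi_r=1$ almost everywhere.
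\end{proof}

The last implication in Step 4 is the completion criterion used by Morikawa, Kano, and Sugasawa (2026).

\subsection{The proof of Theorem \ref{character}}

For $k\ge1$, consider arrays $v=(v^{S,i})$ with $S\ne\emptyset$, $1\le i\le k$, and $v^{S,i}\in\CC^{m_S}$. The set
$$
\cX_k=\{v:\ \text{there is }\gamma\in\cY\text{ with }\gamma^S\cdot v^{S,i}=0\text{ for all }S,i\}
$$
is algebraic, being a projection along $\cY$. Take $k=\max_Sm_S$, and choose finitely many real polynomials whose common real zeros are the real points of $\cX_k$. Let $n_0\ge d+1$ bound their degrees. It depends only on $d$.

For each $S$, fix a sequence $g_{S,1},g_{S,2},\ldots$ that is dense in $C_c^\infty(\RR^S)$. Select $k$ members of each sequence, and form the array of the corresponding vectors $v_Q^S(g)$. Each of our polynomials, evaluated at this array, is a polynomial of degree at most $n_0$ in expectations of bounded functions. It is therefore the expectation of a bounded function of $n_0$ observations.

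List these countably many functions, for all selections. For each $r\neq\emptyset$, add to the list the indicator of the event that the first $|r|+1$ observations have pattern $r$ and lie in a hyperplane of $\RR^r$. Rescale the functions to be bounded by one, and call them $\omega_1,\omega_2,\ldots$. By (\ref{unbiased}), they all have mean zero on $\cN$.

Conversely, let $Q$ be regular with $E_Q\omega_j=0$ for all $j$. Then no $q_r$ gives positive mass to a hyperplane. Since $k\ge m_S$, we can make the selection so that, for each $S$, the $k$ vectors span the range of $v_Q^S$. The resulting array lies in $\cX_k$, so $\cY(Q)\ne\emptyset$. Proposition \ref{key} now gives $Q\in\cN$.

The theorem follows with $N_0=2n_0$ and
$$
\omega=\sum_{j\ge1}2^{-j}\,\omega_j(O_1,\ldots,O_{n_0})\,\omega_j(O_{n_0+1},\ldots,O_{2n_0}),
$$
because $E_Q\,\omega=\sum_j2^{-j}(E_Q\omega_j)^2$. \qed

\subsection{Influence functions of the polynomial equations}

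Let $B_k(O)$ be the bounded array $(L_a^Sg_{S,i})(O)$, $i\le k$. Let $\mathcal{I}_k$ be the space of real polynomials that vanish at the real points of $\cX_k$. For $F\in\mathcal{I}_k$, we have $F(E_QB_k)=0$ for all $Q\in\cN$. The influence function of this functional at $Q$ is
$$
\dot F=\nabla F(E_QB_k)\cdot(B_k-E_QB_k).
$$

\begin{proposition}
\label{influence}
Let $Q=Q_{\theta_0,\pi}$ be regular. Let $f\in L^2(\phi_{\theta_0})$ have mean zero, and suppose that $\cA_{\theta_0}f$ is orthogonal to $s_{\theta_0}$. Then $\cA_{\theta_0}f$ is a limit in $L^2(Q)$ of functions $\dot F$ with $F\in\bigcup_k\mathcal{I}_k$.
\end{proposition}

\begin{proof}
Write $\psi_{S,i}=L_{\theta_0}^Sg_{S,i}$ and $s=s_{\theta_0}$. By Lemma \ref{dense} and (\ref{contraction}), the closed span of the $\psi_{S,i}$ contains $\cA_{\theta_0}f$ and the components of $s$. Since $E_Qss'$ is nonsingular, the matrix with rows $E_Q\psi_{S,i}s'$, $i\le k$, has full column rank for large $k$. We can therefore correct finite linear approximations to $\cA_{\theta_0}f$, by terms tending to zero, so that they are orthogonal to $s$. It suffices to show that each finite sum $\psi=\sum a_{S,i}\psi_{S,i}$ orthogonal to $s$ is of the form $\dot F$.

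Take $k$ so large that the sum involves only $i\le k$, the rank condition holds, and the vectors $v_Q^S(g_{S,i})$, $i\le k$, span the range of each $v_Q^S$. Put $v_0=E_QB_k$, and consider the equations
\begin{equation}
\label{incidence}
c^S(\theta)\cdot v^{S,i}=0,\qquad S\ne\emptyset,\quad i\le k.
\end{equation}
Since $c^S(\theta)\ne0$, they define a complex manifold $\mathcal{Z}$ of pairs $(\theta,v)$. Differentiating (\ref{unbiased}) shows that their derivatives in $\theta$ at $(\theta_0,v_0)$ are $-E_Q\psi_{S,i}s'$. By the rank condition and the implicit function theorem, there are a closed complex ball $\mathcal{U}$ about $\theta_0$ and a holomorphic map $\vartheta$ such that (\ref{incidence}) implies $\theta=\vartheta(v)$ whenever $\theta\in\mathcal{U}$ and $v$ is near $v_0$.

By Proposition \ref{key} and Lemma \ref{ident}, $\cY(Q)$ consists of the single point $\gamma_0=[c(\theta_0)]$, and $[c(\theta_n)]\to\gamma_0$ implies $\theta_n\to\theta_0$. Hence all points of $\cY$ near $\gamma_0$ lie in the compact set $[c(\mathcal{U})]$. Moreover, if $v\in\cX_k$ is near $v_0$, then every $\gamma\in\cY$ that annihilates $v$ is near $\gamma_0$, by compactness of $\cY$.

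It follows that, near $v_0$, the set $\cX_k$ is the projection of the part of $\mathcal{Z}$ lying in the graph of $\vartheta$. It is therefore a complex submanifold. Each of its tangent vectors $\dot v$ at $v_0$ satisfies $c^S(\theta_0)\cdot\dot v^{S,i}=(E_Q\psi_{S,i}s')\,\dot\theta$ for some $\dot\theta$ and all $S,i$. Since $\psi$ is orthogonal to $s$, the real linear form $\sum a_{S,i}\,c^S(\theta_0)\cdot\dot v^{S,i}$ vanishes on the tangent space.

The ideal of germs of holomorphic functions vanishing on an algebraic set is generated by the polynomials vanishing on it (Serre, 1956, Section 2). Our linear form is therefore the differential at $v_0$ of a polynomial vanishing on $\cX_k$. Taking real parts of its coefficients gives $F\in\mathcal{I}_k$ with $\dot F=\psi$.
\end{proof}

\section{The construction of the test}
\label{construction}

\subsection{An unbiased test for the mean of bounded vectors}

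Put $\rho=(\chi^2_{l,\alpha})^{1/2}$. For $x_1,\ldots,x_M\in\RR^l$, write $t=M^{-1/2}\sum_ix_i$ and $V=M^{-1}\sum_ix_ix_i'$.

\begin{lemma}
\label{leavetwo}
For each $\varepsilon\in(0,1)$ there are positive constants $\eta\le\varepsilon$, $\delta$, and $C$, and functions $U_M(x_1,\ldots,x_M)$, $M\ge2$, with the following properties.
\begin{itemize}
\item[(i)] If the $x_i$ are independent, identically distributed, and bounded, then $EU_M\ge0$, with equality if $Ex_1=0$.
\item[(ii)] Suppose that $\|x_i\|\le B$ for all $i$, where $B\ge1$ and $CB^8M^{-1/2}\le\eta$. Then $\eta\le\alpha+U_M\le1-\eta$.
\item[(iii)] If, in addition, $\|V-I\|\le\delta$, $\|t\|\le1/\varepsilon$, and $|\,\|t\|-\rho\,|\ge\varepsilon$, then
$$
\big|\alpha+U_M-\one\{\|t\|>\rho\}\big|\le3\varepsilon.
$$
\end{itemize}
\end{lemma}

\begin{proof}
Let $\phi$ be the $N_l(0,I)$ density. Take smooth radial functions $f_1,f_2$ with values in $[0,1]$, compactly supported in $\{\|t\|<\rho\}$ and $\{\|t\|>\rho\}$ respectively, and equal to one on large compact subsets of these regions. Then $\int f_1\phi$ is near $1-\alpha$ and $\int f_2\phi$ is near $\alpha$. We can thus choose $a_1<\alpha$ near $\alpha$ and $a_2<1-\alpha$ near $1-\alpha$ with $a_1\int f_1\phi=a_2\int f_2\phi$. Put $f=\alpha-a_1f_1+a_2f_2$. We may arrange that $f$ is within $\varepsilon$ of $\one\{\|t\|>\rho\}$ for the values of $t$ in (iii). Also, $3\eta\le f\le1-3\eta$ for some $\eta\in(0,\varepsilon]$.

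The function $m(x)=\int_{\|t\|\le x}(f-\alpha)\phi$ is nonpositive and vanishes for large $x$. Let $\sigma_l$ be the area of the unit sphere in $\RR^l$, with $\sigma_1=2$, and define
$$
p(t)=-\frac1{\sigma_l\,\phi(t)}\int_{\|t\|}^\infty x^{1-l}m(x)\,dx .
$$
The Laplacian of $p\phi$ is $(f-\alpha)\phi$, and $p$ is smooth, nonnegative, and compactly supported. Hence the function
$$
P(t,V)=(\|t\|^2-\tr\,V)\,p(t)-2t'V\nabla p(t)+\tr\big(V\nabla^2p(t)V\big)
$$
satisfies $P(t,I)=f(t)-\alpha$. Choose $\delta$ so that $|P(t,V)-P(t,I)|\le\eta$ for all $t$ when $\|V-I\|\le2\delta$. Let $\kappa(V)\in[0,1]$ be smooth, equal to one for $\|V-I\|\le\delta$ and to zero for $\|V-I\|\ge2\delta$.

Put $G(t,V)=p(t)\kappa(V)$ and $\zeta_i=(M^{-1/2}x_i,M^{-1}x_ix_i')$, so that $(t,V)=\sum_i\zeta_i$. Define
$$
U_M=\frac1M\sum_{i\ne j}x_i'x_j\,G\big((t,V)-\zeta_i-\zeta_j\big).
$$
The argument of $G$ does not involve $x_i$ or $x_j$. Thus $EU_M=(M-1)\|Ex_1\|^2\,EG(\sum_{i\ge3}\zeta_i)$, which proves (i).

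In the estimates below, the implied constants depend only on $G$. Expand $G$ about $(t,V)$ to second order, and sum first over all pairs $(i,j)$, including $i=j$. Since $\|\zeta_i\|=O(B^2M^{-1/2})$, the remainders contribute $O(B^8M^{-1/2})$. Recall that $t$ is bounded on the support of $G$. Up to errors of the same size, the constant term contributes $\|t\|^2G$, the linear terms contribute $-2t'V\nabla_tG$, and the term bilinear in $\zeta_i,\zeta_j$ contributes $\tr(V\nabla_t^2G\,V)$. The terms quadratic in a single $\zeta_i$ contribute $O(B^5M^{-1/2})$. The pairs $i=j$, which must be removed, contribute $G\,\tr\,V+O(B^4M^{-1/2})$. Therefore
$$
|U_M-\kappa(V)P(t,V)|\le CB^8M^{-1/2}.
$$
Now $\alpha+\kappa P$ is a convex combination of $\alpha$ and a number in $[2\eta,1-2\eta]$. The number $\alpha$ also lies in this interval, being a value of $f$. This gives (ii), and (iii) follows because $\kappa=1$ there.
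\end{proof}

\subsection{The proof of Theorem \ref{main}}

Put $\alpha_1=\alpha/(2N)$, and define $\alpha_2$ by $(1-\alpha_1)(1-\alpha_2)=1-\alpha$. We construct tests $\tau^{(1)}$ and $\tau^{(2)}$ from disjoint parts of the sample and set
\begin{equation}
\label{combine}
1-\tau_N=(1-\tau^{(1)})(1-\tau^{(2)}).
\end{equation}

{\it The first test.} Divide the first $\max(N_0,\lfloor\sqrt N\rfloor)$ observations into blocks of length $N_0$, discarding any remainder. For each block, toss a coin with probability $(1+\omega)/2$ of heads. Let $\tau^{(1)}$ be the conditional probability, given the data, that the randomized one-sided binomial test of size $\alpha_1$ rejects fairness in favor of heads. By Theorem \ref{character}, $E_Q\tau^{(1)}\ge\alpha_1$ for every $Q$. Equality holds on $\cN$, and the inequality is strict for regular $Q\notin\cN$. In the latter case $E_Q\tau^{(1)}\to1$, since the critical proportion of heads is $\frac12+O(N^{-1/4}\log^{1/2}N)$.

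\smallskip
{\it Candidates for the second test.} For each $k$, take the rational linear combinations of a countable basis of $\mathcal{I}_k$. A {\it candidate} is a statistic $H(O_1,\ldots,O_b)\in\RR^l$ each of whose components is $b^{1/2}$ times the $U$-statistic estimating $F(E_QB_k)$, for some such $F$. There are countably many candidates, which we enumerate. Each is bounded and has mean zero throughout $\cN$.

Fix a regular $Q\in\cN$. With $\xi$ as in Lemma \ref{expansion}, put $\Xi_b=b^{-1/2}\sum_{j\le b}\xi(O_j)$, and define
$$
\mathrm{crit}(H)=E_Q\min(1,\|H-W_b\|)+\big|E_Q\|H\|^2-l\big|+b^{-1},\qquad \mathrm{err}(H)=E_Q\|H-\Xi_b\|^2 .
$$
For fixed $F$, the corresponding component of $H$ differs from $b^{-1/2}\sum_{j\le b}\dot F(O_j)$ by a term that tends to zero in $L^2$ as $b\to\infty$ (Hoeffding, 1948). Proposition \ref{influence} and Lemma \ref{expansion} therefore give $\inf_H\mathrm{crit}(H)=0$.

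Furthermore, $\mathrm{crit}(H)\to0$ implies $\mathrm{err}(H)\to0$. Indeed, in that case $b\to\infty$, $H-\Xi_b\to0$ in probability, and $E_Q\|H\|^2\to l$. The variables $\|\Xi_b\|^2$ are uniformly integrable, and hence so are the $H'\Xi_b$. Thus $E_QH'\Xi_b\to l$, as required.

\smallskip
{\it The second test.} Admit the candidates whose index, block length, and supremum norm are all at most $\log N$. Use the next $\lfloor\sqrt N\rfloor$ observations as a pilot sample. For each admitted $H$, estimate $\mathrm{crit}(H)$ and $E_QHH'$ by replacing expectations with averages over disjoint pilot blocks. This requires no knowledge of $Q$. Let $\hat H$ minimize the estimated criterion, and let $\hat V$ be its estimated second-moment matrix.

Divide the remaining observations into $M$ blocks of the length required by $\hat H$, again discarding any remainder. For large $N$ we have $M\ge N/(2\log N)$. If $\hat V-\frac12I$ is positive semidefinite, let $x_i$ be the value of $\hat V^{-1/2}\hat H$ on the $i$th block; otherwise let $x_i=0$. Then $\|x_i\|\le2\log N$.

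Let $\varepsilon=\varepsilon_N\to0$ so slowly that, for large $N$, the constants of Lemma \ref{leavetwo} satisfy $\delta\ge1/\log N$, $|\alpha_2-\alpha|\le\eta$, and the hypothesis of (ii) with $B=2\log N$. This choice does not depend on $Q$. Define $\tau^{(2)}=\alpha_2+U_M$, which lies in $[0,1]$ for every sample. For the finitely many smaller values of $N$, put $\tau^{(2)}=\alpha_2$.

Given the pilot sample, the $x_i$ are independent and identically distributed, and their mean is zero if $Q\in\cN$. By Lemma \ref{leavetwo}(i), $E_Q\tau^{(2)}\ge\alpha_2$ for every $Q$, with equality on $\cN$. The two tests are independent, so (\ref{combine}) gives (a), (b), and (c).

\smallskip
{\it Proof of (d).} Let $Q\in\cN$ be regular. By Chebyshev's inequality, the pilot estimates have errors $O_p(N^{-1/5})$, uniformly over the admitted candidates. Hence $\mathrm{crit}(\hat H)\to0$, $\mathrm{err}(\hat H)\to0$, and $\hat V\to I$ in probability.

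Given the pilot sample, the sum of $\hat H-\Xi_b$ over the $M$ blocks, divided by $M^{1/2}$, has mean zero and mean square $\mathrm{err}(\hat H)$. These blocks contain all but $O(\sqrt N)$ of the observations. Lemma \ref{expansion} therefore gives $t-W_N\to0$ in probability, and $t$ is asymptotically $N_l(0,I)$.

Chebyshev's inequality also gives $V-I=O_p(N^{-1/5})$. So the conditions of Lemma \ref{leavetwo}(iii) hold with probability tending to one, and $\tau^{(2)}-\one\{\|W_N\|>\rho\}\to0$ in probability. Since $E_Q\tau^{(1)}=\alpha_1\to0$, part (d) follows from (\ref{combine}). \qed

\end{document}
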